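# Reconstruction of Gene Regulatory Networks from an incomplete prior: a computational threshold for every transcription factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Component Analysis (NCA) factors the expression of $n$ genes into a sparse Gene Regulatory Network (GRN) and the activities of $m$ transcription factors (TFs). It relies on a prior network, and for many TFs no prior data exist. Collaborative Filtering (CF) has been proposed as a remedy, on the premise that edge probabilities have low rank. We ask which of the missing TFs this premise allows one to recover.

We answer the question in a noiseless model with at least $m$ expression samples, $m\le n/\log n$, independent edges of constant density, Gaussian edge weights, and edge probabilities of fixed rank $h$. Each TF without prior data has an explicit crowding score. A polynomial-time algorithm exactly recovers the targets and, up to scale, the weights of every TF whose score is polylogarithmically small. It needs no TF features. It needs no gene features either, provided that $m\ge\sqrt n\log^4n$ and the TF features are non-degenerate. Conversely, when the score is polylogarithmically large, polynomials of logarithmic degree fail for a suitable random activity matrix, even if all features are revealed. Both statements hold for every arrangement of the TF features that meets these conditions.

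For random TF features, the number of TFs that may be missing from the prior is therefore $n^{1/2}$, $n^{3/4}$ and $n$ for $h=1$, $h=2$ and $h\ge3$, up to logarithmic factors and in the low-degree sense. In particular, for $h\ge3$ the entire network is recovered from the expression of $m\,\mathrm{polylog}\,m$ genes with no prior at all.

## 1 Introduction

A GRN records which TFs regulate which genes. NCA [1] models the expression matrix as $E=SA$, where $S$ is the weighted network and $A$ holds the hidden TF activities. Its identifiability conditions presuppose a known zero pattern for $S$, and NetREX [2] relaxes this by editing a noisy prior. Wang et al. [3] point out a further difficulty: binding experiments cover only some TFs, so whole columns of the prior are missing. Their method, NetREX-CF, couples NCA with a CF model in which an edge is predicted by the inner product of a gene feature vector and a TF feature vector. They report improved accuracy in yeast, but they do not address when the true network can be recovered.

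Without a prior, the task is complete dictionary learning. It is tractable when each gene has about $\sqrt m$ regulators or fewer [4]. At constant edge density, the polynomial-time guarantees we know of need at least of order $m^2$ genes [5, 6]. Auddy and Yuan [7] established a quadratic low-degree barrier for the related problem of independent component analysis. An organism has a fixed number of genes, so a barrier of this kind cannot be removed by collecting more expression samples.

Low-rank edge probabilities make the variance of $S_{ij}$ depend on the gene, and varying variances are a classical aid to source separation [8]. The closest quantitative work is that of Bi et al. [9], who study Gaussian sources in $h$ labelled environments. They show that the statistical error is governed by a Riesz energy, that is, a sum of inverse squared distances between variance profiles. For well-spread profiles with $h=2$, $h=3$ and $h\ge4$, they prove that $m^2$, $m\log m$ and $m$ observations are necessary. They prove that $m^3$, $m^2$ and $m^{(h+1)/(h-1)}$ are sufficient. Their upper bounds depend on the smallest distance between two profiles.

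In this work we locate the computational threshold, up to logarithmic factors, for each individual TF in a model that has both sparsity and low rank. The threshold is a Riesz energy truncated at distance $n^{-1/4}$. No separation between TFs is required, and the environments need not be labelled or discrete. The matching lower bound concerns low-degree polynomial estimators [10], a standard form of evidence for computational hardness. It is proved in the same model, with every TF sparse.

Mathematically, there are two main steps. The first is a fixed-point argument that tunes a weighted covariance matrix until a chosen TF lies almost in its kernel. It uses the Schur complement technique of random matrix theory [12] and an averaging idea from projection theorems [13]. The second is a bound on joint cumulants of a random orthogonal matrix, obtained from Schwinger–Dyson equations in the spirit of [14]. We also adapt linear programming rounding from [4, 5] and random tensor contraction from [6, 11].

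## 2 Method Overview

Fix an integer $h\ge1$ and a constant $\theta\in(0,1/20]$. Throughout, $c$ and $C$ are positive constants that depend only on $h$ and $\theta$, and $n\to\infty$.

**Assumption 1.**

1. *Features.* Gene $i$ has a feature vector $x_i$ in the probability simplex of $\mathbb R^h$, and TF $j$ has a feature vector $y_j\in[\theta,1-\theta]^h$. The features are deterministic, and $\Sigma_x:=\frac1n\sum_ix_ix_i^T\succeq\theta I$.
2. *Network.* The entries of $S\in\mathbb R^{n\times m}$ are independent. With probability $p_{ij}=x_i^Ty_j$ the entry $S_{ij}$ is standard Gaussian, and otherwise it is zero.
3. *Expression.* $E=SA$, where $A$ is an arbitrary fixed matrix of rank $m$, and $2\le m\le n/\log n$.
4. *Prior.* The TFs are divided into a profiled set $\mathcal P$ and an unprofiled set $\mathcal U$. For $j\in\mathcal P$ we observe bits $P_{ij}$, independent given $S$. The bit equals $1$ with probability $\alpha_j$ if $S_{ij}\ne0$ and with probability $\beta_j$ otherwise, where $\alpha_j-\beta_j\ge\theta$. There is no prior for $j\in\mathcal U$.

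One may read $x_i$ as the membership of gene $i$ in $h$ modules, and $y_j$ as the density of targets of TF $j$ in each module. The set $\mathcal P$ may be empty.

The scale of a column of $S$ can be absorbed into $A$, so we normalize the TF features. Let $\bar x=\frac1n\sum_ix_i$, $v_j=\bar x^Ty_j$ and $z_j=y_j/v_j$. The **crowding score** of an unprofiled TF $j$ is

$$\Gamma_j=\sum_{l\in\mathcal U}\frac1{n\|z_l-z_j\|^2+\sqrt n}.\tag{1}$$

The two terms of the denominator correspond to two components of the method. A CF component *recommends* a subspace of dimension about $\Gamma_j\sqrt n$ that nearly contains column $j$. A sparsity component then *confirms* the column inside that subspace, which it can do when the dimension is below $\sqrt n$.

From now on we divide column $j$ of $S$ by $\sqrt{v_j}$ and rescale $A$ accordingly. The $i$th row $s_i$ of $S$ then has covariance $\Lambda_i=\mathrm{diag}(x_i^Tz_l)_l$, and $\frac1n\sum_i\Lambda_i=I$.

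## 3 Theoretical Results

We work in exact real arithmetic. Spectral decompositions, linear programs and approximate semidefinite programs of polynomial size count as polynomial-time operations.

**Theorem 1 (recovery).** *Let Assumption 1 hold, together with one of the following:*

- *(a) the gene features $x_i$ are given, which is automatic when $h=1$;*
- *(b) $m\ge\sqrt n\log^4n$ and $\frac1m\sum_jy_jy_j^T\succeq\theta I$.*

*There is a randomized algorithm that runs in polynomial time for fixed $h$ and $\theta$. Its input is $E$ and $P$, and in case (a) also the $x_i$. With probability $1-o(1)$, its output consists only of nonzero multiples of columns of $S$, and it includes:*

- *the column of every profiled TF, labelled with that TF;*
- *the column of every unprofiled TF $j$ with $\Gamma_j\le\log^{-8}n$.*

*With unlimited time, Assumption 1 alone suffices to recover all columns from $E$, up to scale and order, with probability $1-o(1)$.*

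Unprofiled columns are returned without names, since nothing in the data could name them. The last statement shows that any obstacle to recovery is computational.

**Theorem 2 (low-degree hardness).** *There is a constant $C_0=C_0(h,\theta)$ with the following property. Let the features, network and prior be as in Assumption 1, let $D\ge1$, and let $j\in\mathcal U$ satisfy $\Gamma_j\ge(C_0D)^{C_0}\log n$. Then there is a set $J\subseteq\mathcal U$, containing $j$ and of size $k\ge\sqrt n$, for which the following holds.*

*Let $A$ act as a Haar-distributed $U\in O(k)$ on the coordinates in $J$ and as the identity elsewhere. Let $u_l$ be the rows of $U$, and let $T=\sum_{l\in J}\varphi_lu_l^{\otimes4}$ for any fixed $\varphi\in[-1,1]^J$. Let $\hat T$ be any estimator whose entries are polynomials of degree at most $D$ in $E$, with coefficients that may depend on the prior and on all features. Then*

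$$\mathbb E\|\hat T-T\|^2\ \ge\ \mathbb E\|T-\mathbb ET\|^2-\frac{(C_0D)^{C_0}\log n}{\Gamma_j}.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm of a tensor. To interpret (2), note that knowing column $l\in J$ of $S$ up to scale determines $\pm u_l$. Knowing $\pm u_j$ lowers the error by $1-o(1)$ when $\varphi$ is the indicator of $j$.

Even one unnamed vector $\pm u_l$ lowers the error by at least $1-6/k$ when $\varphi\equiv1$. To see this, use $\hat T=\mathbb ET+u_l^{\otimes4}-\mathbb Eu_1^{\otimes4}$ and the identity $\langle\mathbb Eu_1^{\otimes4},u^{\otimes4}\rangle=3/(k(k+2))$ for unit $u$. Thus, once $\Gamma_j\gg(C_0D)^{C_0}\log n$, degree-$D$ estimators gain a vanishing fraction of what recovering a single TF in $J$ would give.

**Corollary 1.** *Let Assumption 1 hold, and put $\gamma=\min\{1,(h+1)/4\}$.*

1. *Suppose that the $y_j$ are drawn independently and uniformly from $[\theta,1-\theta]^h$, and that either the $x_i$ are given or $m\ge\sqrt n\log^4n$. If $|\mathcal U|\le n^\gamma/\log^{10}n$, then all columns of $S$ are recovered up to scale in polynomial time with probability $1-o(1)$.*
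2. *Suppose that $h\le2$ and $|\mathcal U|\ge n^{\gamma+\epsilon}$ for a fixed $\epsilon>0$. For any features, at least half of the unprofiled TFs satisfy (2) with last term $o(1)$ for $D=n^{\epsilon'}$, where $\epsilon'>0$ is a constant.*

Table 1: Thresholds for uniformly random TF features, up to logarithmic factors.

| Rank | TFs that may be missing from the prior | Genes needed with no prior | Matching obstruction |
|---|---|---|---|
| $h=1$ | $n^{1/2}$ | $m^2$ | Theorem 2 |
| $h=2$ | $n^{3/4}$ | $m^{4/3}$ | Theorem 2 |
| $h\ge3$ | $n$ | $m$ | $S$ must have rank $m$ |

The row $h=2$ gives a precise form to the claim in [3] that CF and sparse NCA are stronger together. Sparsity without varying edge probabilities is the row $h=1$, with threshold $m^2$. Two variance profiles without sparsity also require $m^2$ observations [9]. Together they require only $m^{4/3}$.

## 4 Method Details

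### 4.1 Conventions

Split the genes at random into parts $I_0,I_1,I_2,I_3$ of size $N=\lfloor n/4\rfloor$, leaving at most three genes over. Write $\mathrm{avg}_I$ for an average over $i\in I$, and $S_I$, $E_I$ for the corresponding rows. Put $\eta_0=n^{-1/4}$.

Every vector in the column space of $E$ equals $Sw$ for some $w\in\mathbb R^m$. The algorithm manipulates the observable vectors $Sw$, and we describe them by their coefficients $w$. Column $j$ corresponds to $w=e_j$.

### 4.2 The Algorithm

**Algorithm 1.**

```
1. Learn the gene features.
2. For each profiled TF, compute one candidate and Round it.
3. For each point of a grid, Recommend a subspace.
4. For each recommended subspace, Confirm candidates and Round them.
5. Return the rounded vectors that pass the Test.
```

**Round and Test.** To round a candidate $w_0$, minimize $\|Sw\|_1$ subject to $\langle Sw_0,Sw\rangle=1$. A nonzero vector $Sw$ passes the test if, in each of $I_2$ and $I_3$, the rows of $E$ at which $Sw$ vanishes have rank $m-1$.

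**Learn the gene features.** In case (a), set $\hat x_i=x_i$. In case (b), let $g_{ik}=N\,E_i(E_{I_0}^TE_{I_0})^+E_k^T$, where $E_i$ is row $i$ of $E$. For $i\in I_2\cup I_3$ define $\tilde x_i\in\mathbb R^{I_0}$ by

$$\tilde x_{i,r}=\frac1{m^2N^{3/2}}\sum_{k\in I_1}g_{ik}^2\,g_{rk}^2 .$$

Let $\hat x_i\in\mathbb R^h$ be the coordinates of $\tilde x_i$ along the top $h$ right singular vectors of the matrix with rows $\tilde x_i$, $i\in I_2$.

**Profiled TFs.** For $j\in\mathcal P$, regress $P_{ij}$ on $\hat x_i$ over $I_2$, and let $\hat b_i$ be the residuals. The candidate maximizes $\mathrm{avg}_{I_2}\hat b_i(s_i^Tw)^2$ subject to $\mathrm{avg}_{I_2}(s_i^Tw)^2=1$.

**Recommend.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{I_2}$ that annihilates exactly the span of the recovered profiled columns. Let $O$ be an orthonormal basis of the column space of $\Pi E_{I_2}$. For each $\hat\lambda\in\mathbb C^h$ in a grid of spacing $\eta_0$ and radius $\log n$, form

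$$\hat Q=O^T\,\mathrm{diag}(\hat\lambda^T\hat x_i)_{i\in I_2}\,O .$$

Take the right singular vectors of $\hat Q$ with singular value at most $\eta_0\log n$, and let $\mathcal V$ be the real span of their real and imaginary parts. If $1\le k=\dim\mathcal V\le\sqrt n/\log^4n$, recommend a matrix $W\in\mathbb R^{m\times k}$ such that $S_{I_2}W/\sqrt N$ is an orthonormal basis of $O\mathcal V$.

**Confirm.** For $i\in I_3$ put $\xi_i=W^Ts_i$. Regress $\xi_i\xi_i^T$ on $\hat x_i$, obtaining fitted values $\hat\Sigma_i$ and residuals $\hat V_i$. Define an operator on $k\times k$ matrices, with the Frobenius inner product, by

$$\hat{\mathcal M}(B)=\mathrm{avg}_{I_3}\big[\langle\hat V_i,B\rangle\hat V_i-\hat\Sigma_i(B+B^T)\hat\Sigma_i\big].$$

Consider operators $\mathcal L(B)=\sum_{a,b}B_{ab}L_{ab}$ with symmetric matrices $L_{ab}$ and

$$\textstyle\sum_{a,b}L_{ab}^2\preceq4\theta^{-4}I.\tag{3}$$

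Find one that minimizes the operator norm $\|\mathcal L-\hat{\mathcal M}\|$ to within $1/n$. This is a semidefinite program. Then draw $n^C$ independent standard Gaussian matrices $\Xi$. For each, output the candidate $W\hat a$, where $\hat a$ is a unit top eigenvector of $\mathcal L(\Xi)$.

Supplementary Material B analyzes these steps and proves Theorem 1. Theorem 2 and Corollary 1 are proved in Supplementary Materials C and D.

## 5 Conclusions

In the model studied here, one explicit number decides whether a TF that is missing from the prior can be recovered efficiently. The decision holds up to logarithmic factors, with hardness understood in the low-degree sense. The score also bears on experimental design. Profiling a TF, even with a noisy assay, deletes its term from every sum (1), so it helps most the TFs with similar features.

The results assume noiseless expression, at least as many samples as TFs, constant edge density and fixed rank. Algorithm 1 has a large polynomial running time and is not intended as a practical method. We make no claim about the NetREX-CF iteration itself.

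# Supplementary Materials

## A Preliminaries

We write w.o.p. for "with probability $1-n^{-\omega(1)}$". Such events can be intersected over polynomially many indices. Matrix errors are in operator norm unless marked $\|\cdot\|_F$ (Frobenius) or $\|\cdot\|_*$ (nuclear).

By Hoeffding's inequality, w.o.p. every part $I$ satisfies $\mathrm{avg}_Ix_i=\bar x+o(1)$ and $\mathrm{avg}_Ix_ix_i^T=\Sigma_x+o(1)$. We condition on such a split. The entries of $S$ are centered and $C$-sub-Gaussian, with variance at least $\theta$. We use four standard facts [15, 16].

- **(F1)** If the pairs $(b_i,s_i)$ are independent and $|b_i|\le C$, then w.o.p. $\mathrm{avg}_Ib_is_is_i^T$ is within $o(1)$ of its mean. This follows from Bernstein's inequality on a net, since $m\le n/\log n$. In particular, $S_I^TS_I/N$ and $S^TS/n$ equal $I+o(1)$.
- **(F2)** *Hanson–Wright.* If $f$ has independent centered $C$-sub-Gaussian entries and $B$ is fixed, then w.o.p. $|f^TBf-\mathbb Ef^TBf|\le\|B\|_F\log^2n$.
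- **(F3)** *Matrix Bernstein.* Let $t_1,\dots,t_N\in\mathbb R^d$ be independent, with $\|t_i\|^2\le L$ and $\|\mathbb Et_it_i^T\|\le C$. For $\epsilon\le1$, the average of $t_it_i^T$ is within $\epsilon$ of its mean with probability at least $1-2de^{-cN\epsilon^2/L}$.
- **(F4)** For symmetric $k\times k$ matrices $L_a$ and independent standard Gaussians $g_a$, we have $\mathbb E\|\sum_ag_aL_a\|\le(2\|\sum_aL_a^2\|\log2k)^{1/2}$.

## B Analysis of the Algorithm

### B.1 Round and Test

**Lemma 1.** *Almost surely, only multiples of columns of $S$ pass the test. There is a constant $\varepsilon>0$ such that w.o.p. every column passes, and every candidate within $\varepsilon$ of some $\pm e_j$ is rounded to a multiple of column $j$.*

*Proof.* If $Sw$ passes, then $w$ is determined up to scale by $m-1$ rows of $S_{I_2}$. So $w$ lies on one of finitely many lines that are independent of $S_{I_3}$. For each such line, almost surely, a gene $i\in I_3$ has $s_i^Tw=0$ only if $s_i$ vanishes on the support of $w$. These rows have rank at most $m-|\mathrm{supp}\,w|$. Hence $|\mathrm{supp}\,w|=1$.

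Next, condition on column $j$, denoted $S_j$. W.o.p. it has at least $\theta N/2$ zeros in each part $I$. For a unit vector $d$ with $d_j=0$, the variable $s_i^Td$ is sub-Gaussian with variance at least $\theta$, so $\mathbb E|s_i^Td|\ge c$. Therefore

$$\sum_{i\in I:\,S_{ij}=0}|s_i^Td|\ge cn\|d\|\qquad(d_j=0)\tag{4}$$

holds for each fixed $d$ with probability $1-e^{-cn}$. The left side is $Cn$-Lipschitz in $d$ by (F1). A net of size $C^m$ thus gives (4) for all $d$, with a smaller constant. In particular, column $j$ passes the test.

Let $S_{-j}$ denote the other columns. W.o.p. $\|S_j\|_1\le Cn$ and $\|S_{-j}^T\mathrm{sign}(S_j)\|\le C\sqrt n(\sqrt m+\log n)=o(n)$.

Suppose $\|w_0-e_j\|\le\varepsilon$. The constraint vector $r=S^TSw_0/n$ is within $2\varepsilon$ of $e_j$, so $r^Td=0$ implies $|d_j|\le4\varepsilon\|d_{-j}\|$. For such $d$, convexity and (4) give

$$\|S(e_j+d)\|_1-\|S_j\|_1\ge\mathrm{sign}(S_j)^TSd+\sum_{i:S_{ij}=0}|s_i^Td|\ge(c-C\varepsilon-o(1))\,n\|d_{-j}\|.$$

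For small $\varepsilon$, the feasible multiple of $e_j$ is therefore the unique minimizer. □

Applying the test to the kernels of all sets of $m-1$ independent rows proves the last statement of Theorem 1.

### B.2 Gene features and profiled TFs

**Lemma 2.** *With probability $1-o(1)$ there is an $h\times h$ matrix $R$, with singular values in $[c,C]$, such that $\|\hat x_i-Rx_i\|\le C\eta_0$ for all $i\in I_2\cup I_3$.*

*Proof.* Only case (b) needs proof. Put $\hat C=S_{I_0}^TS_{I_0}/N=I+o(1)$ and $\Sigma_z=\frac1m\sum_lz_lz_l^T\succeq\theta I$. Since $A$ has full row rank, $g_{ik}=s_i^T\hat C^{-1}s_k$. For $r\in I_0$, set

$$t_r=\hat C^{-1}s_r,\qquad M_r=\frac1m\,\mathrm{avg}_{k\in I_1}(t_r^Ts_k)^2s_ks_k^T,\qquad B_r=\hat C^{-1}M_r\hat C^{-1}.$$

Then $\tilde x_{i,r}=s_i^TB_rs_i/(m\sqrt N)$.

W.o.p., uniformly in $r$ and $k$, we have $\|t_r\|^2\le Cm$ and $t_r^T\Lambda_kt_r/m=x_r^T\Sigma_zx_k+o(1)$. Condition on part $I_0$. The mean of $(t_r^Ts_k)^2s_ks_k^T$ is $(t_r^T\Lambda_kt_r)\Lambda_k$ plus a matrix of Frobenius norm at most $C\|t_r\|^2$. Moreover, $\mathbb E\|M_r-\mathbb EM_r\|_F^2\le Cm^2/n=o(m)$. By Markov's inequality, with probability $1-o(1)$,

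$$\mathrm{avg}_{r\in I_0}\big\|B_r-\mathrm{diag}(x_r^T\Sigma_z\Sigma_xz_l)_l\big\|_F^2=o(m).\tag{5}$$

Let $\tilde R$ have rows $\sum_l(B_r)_{ll}z_l^T/(m\sqrt N)$. By (5), $\tilde R$ is within $o(1)$ of the matrix with rows $x_r^T\Sigma_z\Sigma_x\Sigma_z/\sqrt N$. Its $h$ singular values therefore lie in $[c,C]$.

For $i\in I_2\cup I_3$, the row $s_i$ is independent of the $B_r$, and the conditional mean of $\tilde x_i$ is $\tilde Rx_i$. By (F2) and (5),

$$\|\tilde x_i-\tilde Rx_i\|\le C\log^2n/\sqrt m\le C\eta_0 .$$

By singular subspace perturbation, the top $h$ right singular vectors $\hat V$ span a space within $o(1)$ of the column space of $\tilde R$. Take $R=\hat V^T\tilde R$. □

Note that $R$ and the vectors $\hat x_i$, $i\in I_2$, do not depend on part $I_3$.

**Lemma 3.** *Given Lemma 2, w.o.p. the candidate for each $j\in\mathcal P$ is $\pm e_j+o(1)$.*

*Proof.* The mean $\mathbb EP_{ij}=\beta_j+(\alpha_j-\beta_j)x_i^Ty_j$ is linear in $x_i$, because the entries of $x_i$ sum to one. By Lemma 2 and the normal equations, $\hat b_i=b_i+o(1)$ uniformly in $i$, where $b_i=P_{ij}-\mathbb EP_{ij}$. Independence of the columns gives

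$$\mathbb E\,b_is_is_i^T=(\alpha_j-\beta_j)\,\frac{p_{ij}(1-p_{ij})}{v_j}\,e_je_j^T .$$

The coefficient is at least $c$. Apply (F1) and eigenvector perturbation. □

By Lemmas 1 and 3, all profiled columns are recovered. We may therefore analyze the remaining steps with $\Pi$ defined from the true profiled columns. Then $\Pi$ is independent of the unprofiled columns, and every recommended $W$ is independent of part $I_3$.

### B.3 Recommend

Fix $j\in\mathcal U$ with $\Gamma_j\le\log^{-8}n$. We first choose a complex linear functional that vanishes at $z_j$ and nearly preserves the score.

**Lemma 4.** *There is $\omega_*\in\mathbb C^h$ with $\|\omega_*\|\le1$, $\omega_*^Tz_j=0$ and*

$$\sum_{l\in\mathcal U}\frac1{\eta_0^2+|\omega_*^Tz_l|^2}\le Cn\Gamma_j\log n .$$

*Proof.* Let $r_l$ be the distance from $z_l$ to the line $\mathbb Rz_j$. Since $\bar x^Tz_l=\bar x^Tz_j=1$, every real $t$ satisfies $|1-t|\le\|z_l-tz_j\|$. Hence $\|z_l-z_j\|\le(1+\|z_j\|)r_l\le Cr_l$.

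Let $g$ be a standard complex Gaussian vector in the complexification of $z_j^\perp$. Then $|g^Tz_l|^2$ is $r_l^2$ times a standard exponential variable, so

$$\mathbb E\frac1{\eta_0^2+|g^Tz_l|^2}=\int_0^\infty\frac{e^{-t}\,dt}{\eta_0^2+r_l^2t}\le\frac{C\log n}{\eta_0^2+r_l^2}.$$

The sum of the right side over $l$ is at most $Cn\Gamma_j\log n$. By Markov's inequality, some $g$ has $\|g\|^2\le4h$ and a sum at most four times its mean. Take $\omega_*=g/(2\sqrt h)$. □

Let $F$ be the submatrix of $S/\sqrt N$ with rows in $I_2$ and columns in $\mathcal U$. For $\lambda\in\mathbb C^h$, put

$$\Phi_\lambda=\Pi\,\mathrm{diag}(\lambda^Tx_i)\,\Pi,\qquad Q_\lambda=F^T\Phi_\lambda F .$$

**Proposition 1.** *W.o.p. there is $\lambda$ with $\|\lambda\|\le2/\theta$ such that:*

1. *the singular values $\sigma_a$ of $Q_\lambda$ satisfy $\sum_a(\sigma_a^2+\eta_0^2)^{-1}\le Cn\Gamma_j\log n$;*
2. *some $\psi=e_j+o(1)$ satisfies $\|Q_\lambda\psi\|\le\eta_0$.*

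*Proof.* Condition on $\Pi$. For $\|\lambda\|\le2/\theta$ and $\eta\in[\eta_0,1]$, define

$$\Psi=\begin{pmatrix}0&\Phi_\lambda\\\Phi_\lambda^*&0\end{pmatrix},\quad\mathbf F=\begin{pmatrix}F&0\\0&F\end{pmatrix},\quad H=\mathbf F^T\Psi\mathbf F,\quad G=(H-\mathrm i\eta)^{-1},\quad K=\Psi\mathbf FG\mathbf F^T\Psi .$$

W.o.p. $\|\mathbf F\|\le2$. We also have

$$\|G\|_F^2=2\sum_a(\sigma_a^2+\eta^2)^{-1}=\eta^{-1}\,\mathrm{Im}\,\mathrm{tr}\,G.\tag{6}$$

Call $(\lambda,\eta)$ *regular* if $\|G\|_F^2\le n$.

*Step (i): the diagonal blocks of $G$.* Each TF $l\in\mathcal U$ indexes two columns of $\mathbf F$, which we denote by $\mathbf f_l$, and a $2\times2$ diagonal block $G_{ll}$. Let $G^{(l)}$ be the resolvent with this pair of indices deleted, padded with zeros. Define $K^{(l)}$ from $G^{(l)}$ as above. The Schur complement formula gives

$$G_{ll}^{-1}=\mathbf f_l^T(\Psi-K^{(l)})\mathbf f_l-\mathrm i\eta .$$

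It also shows that $G-G^{(l)}$ has rank at most two. Hence $\|K-K^{(l)}\|_*\le C/\eta$.

For a $2N\times2N$ matrix $B$, let $B_{[i]}$ be its submatrix on the indices $i$ and $N+i$, and put

$$\mathcal A_l(B)=\frac1N\sum_i(x_i^Tz_l)B_{[i]} .$$

For fixed $B$ this is $\mathbb E\,\mathbf f_l^TB\mathbf f_l$, and $\|\mathcal A_l(B)\|\le C\|B\|_*/n$.

The matrix $\Psi-K^{(l)}$ is independent of $\mathbf f_l$. Apply (F2) to it on a net of pairs $(\lambda,\eta)$ of inverse polynomial mesh. All quantities involved are $n^{O(1)}$-Lipschitz, so the estimate extends to all pairs. At regular pairs, $\|\Psi-K^{(l)}\|_F\le C\sqrt n$. Thus w.o.p., for all $l$ and all regular pairs,

$$G_{ll}^{-1}=\mathcal A_l(\Psi-K)-\mathrm i\eta+O\Big(\frac{\log^2n}{\sqrt n}+\frac1{n\eta}\Big),\tag{7}$$

and the error term is $o(\eta)$.

*Step (ii): a self-consistent bound.* Write $G=H(H^2+\eta^2)^{-1}+\mathrm i\eta(H^2+\eta^2)^{-1}$. The first summand is Hermitian and block off-diagonal. The second is $\mathrm i$ times a block diagonal positive matrix of trace $\eta\|G\|_F^2$. The matrix $K$ inherits this structure, with the trace multiplied by at most $C$. Therefore

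$$\mathcal A_l(\Psi-K)-\mathrm i\eta=\begin{pmatrix}-\mathrm i\eta_l'&q_l\\\bar q_l&-\mathrm i\eta_l''\end{pmatrix},\qquad\eta\le\eta_l',\eta_l''\le\eta\Big(1+\frac{C\|G\|_F^2}n\Big).$$

Here $q_l=\omega^Tz_l$, and the vector

$$\omega=\omega(\lambda,\eta)=\frac1N\sum_ix_i\,(\Psi-K)_{i,N+i}$$

does not depend on $l$. At regular pairs, the inverse of this $2\times2$ matrix has norm at most $C/(\eta+|q_l|)$. So (7) yields

$$G_{ll}=\frac1{\eta_l'\eta_l''+|q_l|^2}\begin{pmatrix}\mathrm i\eta_l''&q_l\\\bar q_l&\mathrm i\eta_l'\end{pmatrix}+\frac{o(\eta)}{\eta^2+|q_l|^2}.\tag{8}$$

Take the imaginary part of the trace, sum over $l$, and use (6). At every regular pair we obtain

$$\|G\|_F^2\le C\sum_{l\in\mathcal U}\frac1{\eta^2+|\omega^Tz_l|^2}.\tag{9}$$

*Step (iii): tuning $\omega$.* The difference $\Phi_\lambda-\mathrm{diag}(\lambda^Tx_i)$ has bounded norm and rank at most $2m$. At regular pairs, $\|K\|_*\le C\sqrt m\|G\|_F\le C\sqrt{mn}$. Since $m=o(n)$, it follows that $\omega=\Sigma_x\lambda+o(1)$ uniformly over regular pairs.

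Let $\eta(\lambda)$ be the least $\eta\ge\eta_0$ for which $(\lambda,\eta)$ is regular. It is at most $1$ because $2m\le n$. It is continuous because (6) is jointly continuous and strictly decreasing in $\eta$. The continuous map

$$\lambda\mapsto\lambda+\Sigma_x^{-1}\big(\omega_*-\omega(\lambda,\eta(\lambda))\big)=\Sigma_x^{-1}\omega_*+o(1)$$

sends the ball of radius $2/\theta$ into itself. By Brouwer's theorem it has a fixed point $\lambda$, and at that point $\omega=\omega_*$.

Now (9) and Lemma 4 give $\|G\|_F^2\le Cn\Gamma_j\log n=o(n)$. If $\eta(\lambda)>\eta_0$, we would have $\|G\|_F^2=n$. Hence $\eta(\lambda)=\eta_0$, and statement 1 follows from (6).

*Step (iv): locating $e_j$.* At the fixed point, $q_j=0$ and $\eta_j''=(1+o(1))\eta_0$. The lower right entry of (8) gives

$$\eta_0^2\,e_j^T(Q_\lambda^*Q_\lambda+\eta_0^2)^{-1}e_j=1-o(1).$$

So the component of $e_j$ along right singular vectors with $\sigma_a>\eta_0$ is $o(1)$. Let $\psi$ be the remaining component. □

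**Lemma 5.** *Given Lemma 2, w.o.p. some recommended $W$ satisfies $W^TW=I+o(1)$ and $Wa=e_j+o(1)$ for a unit vector $a$.*

*Proof.* By (F1), $S_{I_2}/\sqrt N$ is within $o(1)$ of an isometry. This gives $W^TW=I+o(1)$ and $\Pi F=F+o(1)$. Hence $O=\Pi F\Theta$, where the singular values of $\Theta$ are $1+o(1)$.

Take $\lambda$ from Proposition 1, and a grid point $\hat\lambda$ within $C\eta_0$ of $R^{-T}\lambda$. By Lemma 2, $\hat\lambda^T\hat x_i=\lambda^Tx_i+O(\eta_0)$. Therefore $\hat Q=\Theta^TQ_\lambda\Theta+O(\eta_0)$.

By statement 1, the number of singular values of $\hat Q$ that are at most $\eta_0\log n$ is bounded by

$$C\eta_0^2\log^2n\cdot n\Gamma_j\log n\le C\sqrt n/\log^5n .$$

By statement 2, $\|\hat Q\Theta^{-1}\psi\|\le C\eta_0$. So $\Theta^{-1}\psi$ is within $C/\log n$ of the corresponding singular space, and its real part is within $C/\log n$ of $\mathcal V$. In particular, $\mathcal V$ is nonzero and is recommended. Finally, $O\Theta^{-1}\psi=\Pi F\psi=S_{I_2}e_j/\sqrt N+o(1)$, which gives the vector $a$. □

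### B.4 Confirm

**Proposition 2.** *Given Lemma 2, for $W$ as in Lemma 5, w.o.p. some candidate is within $\varepsilon$ of $\pm e_j$.*

*Proof.* Condition on $W$. Put $a_l=W^Te_l$, $\Sigma_i=W^T\Lambda_iW$ and $V_i=\xi_i\xi_i^T-\Sigma_i$. The fourth cumulant of $S_{il}$ is $\kappa_{il}=3p_{il}(1-p_{il})/v_l^2$, which lies in $[c,\theta^{-2}]$. Independence of the entries gives

$$\mathbb E\langle V_i,B\rangle V_i=\Sigma_i(B+B^T)\Sigma_i+\sum_l\kappa_{il}(a_l^TBa_l)\,a_la_l^T.\tag{10}$$

Define $\mathcal M(B)=\sum_l\kappa_l(a_l^TBa_l)a_la_l^T$, where $\kappa_l=\mathrm{avg}_{I_3}\kappa_{il}$.

The Gram matrix of the tensors $a_l^{\otimes r}$ is the $r$th Hadamard power of $WW^T$, so its norm is at most $\|W\|^{2r}$. The case $r=2$ shows that the operator (10) has bounded norm. The cases $r=1$ and $r=3$ show that the $k\times k^3$ flattening of $\mathcal M$ has norm at most $\theta^{-2}\|W\|^4\le2\theta^{-2}$. Thus $\mathcal M$ satisfies (3).

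*Estimating $\mathcal M$.* W.o.p. all entries of all $\xi_i$ are at most $\log n$ in absolute value. Truncating to this event changes second moments of $V_i$ by $n^{-\omega(1)}$. After truncation, $\|V_i\|_F^2\le Ck^2\log^4n\le Cn/\log^4n$.

Apply (F3) to the vectors $(x_i,V_i)$ with $\epsilon=1/\log n$. W.o.p. $\mathrm{avg}\,V_i\otimes V_i$ is within $o(1)$ of the average of (10), and $\mathrm{avg}\,x_i\otimes V_i=o(1)$.

Let $Y$, $Y_0$ and $V$ be the $N\times k^2$ matrices with rows $\xi_i\xi_i^T$, $\Sigma_i$ and $V_i$. Let $H_x$ and $H_{\hat x}$ be the regression projections for the designs $x_i$ and $\hat x_i$. Since $\Sigma_i$ is linear in $x_i$, we have $H_xY_0=Y_0$. Hence

$$H_{\hat x}Y-Y_0=H_xV+(H_{\hat x}-H_x)Y .$$

The first term has Frobenius norm $o(\sqrt n)$, because $\mathrm{avg}\,x_i\otimes V_i=o(1)$. In the second, $H_{\hat x}-H_x$ has rank at most $2h$ and norm at most $C\eta_0$, while $\|Y\|\le C\sqrt{nk}$. Its Frobenius norm is thus at most $C\eta_0\sqrt{nk}=o(\sqrt n)$.

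It follows that $\mathrm{avg}\|\hat\Sigma_i-\Sigma_i\|_F^2=\mathrm{avg}\|\hat V_i-V_i\|_F^2=o(1)$. Together with (10), this gives $\|\hat{\mathcal M}-\mathcal M\|=o(1)$. Since $\mathcal M$ is feasible for (3), also $\|\mathcal L-\mathcal M\|=o(1)$.

*Contracting.* From $Wa=e_j+o(1)$ we get $a_j=a+o(1)$ and $\sum_{l\ne j}(a_l^Ta)^2=o(1)$. Hence $\mathcal L(aa^T)=\kappa_jaa^T+o(1)$.

Write $\Xi=g\,aa^T+\Xi^\perp$, where $g$ is standard Gaussian and independent of $\Xi^\perp$. By Jensen's inequality, (3) and (F4),

$$\mathbb E\|\mathcal L(\Xi^\perp)\|\le\mathbb E\|\mathcal L(\Xi)\|\le C\sqrt{\log n}.$$

Let $C_1$ be a large constant. With probability at least $n^{-C_1^2}/2$, both $g\ge C_1\sqrt{\log n}$ and $\|\mathcal L(\Xi^\perp)\|\le2C\sqrt{\log n}$. On this event, the top eigenvector of $\mathcal L(\Xi)$ is within $\varepsilon/2$ of $\pm a$. So $n^{C_1^2+1}$ draws succeed w.o.p. □

*Proof of Theorem 1.* Lemma 2 holds with probability $1-o(1)$. Every other event holds w.o.p., and hence for all $j$ at once. Lemma 3 supplies candidates for the profiled TFs. Lemma 5 and Proposition 2 supply them for the unprofiled TFs with $\Gamma_j\le\log^{-8}n$. Lemma 1 rounds these candidates to exact columns and rejects every vector that is not a column. The grid and the number of draws are polynomial in $n$. □

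## C The Low-Degree Lower Bound

We use the following result [10, Theorem 2.2]. Suppose that we observe $X+Z$, where $Z$ is standard Gaussian and independent of the pair $(\tau,X)$, and $\tau$ is a scalar. Then every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(X+Z)-\tau)^2\ge\mathrm{Var}\,\tau-\sum_{d=1}^D\frac1{d!}\sum_{a_1,\dots,a_d}\kappa(\tau,X_{a_1},\dots,X_{a_d})^2,\tag{11}$$

where $\kappa$ denotes the joint cumulant. In [10], $\tau$ is a function of $X$. The general case follows by replacing $\tau$ with $\mathbb E[\tau\mid X]$, which changes neither the cumulants nor the improvement that $f$ makes over the variance.

### C.1 A noiseless model looks noisy to low-degree polynomials

**Lemma 6.** *Let $\sigma=\theta/(4D)$. For each entry $S_{il}$ there is a finitely supported variable $S'_{il}$ such that $S'_{il}+\sigma g$, with $g$ an independent standard Gaussian, has the same moments as $S_{il}$ up to order $2D$.*

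*Proof.* Put $p=p_{il}$ and $s^2=1/v_l-\sigma^2\ge1/2$. Define a real linear functional on real polynomials by

$$\mathfrak m(f)=p\,\mathbb Ef(sg)+(1-p)\,\mathbb Ef(\mathrm i\sigma g).$$

Formally convolving $\mathfrak m$ with $N(0,\sigma^2)$ gives the moments of $S_{il}$. A positive definite Hankel matrix of moments up to order $2D$ has a finitely supported representing measure [17]. It therefore suffices to show that $\mathfrak m(f^2)>0$ for every nonzero $f$ of degree at most $D$.

Write $f(t)=\sum_rc_rh_r(t/s)$ in orthonormal Hermite polynomials, with $\sum_rc_r^2=1$. We have $h_r'=\sqrt r\,h_{r-1}$ and $|h_r(0)|\le1$. So $|f^{(q)}(0)|\le\sqrt D\,(2D)^{q/2}$ for $q\ge1$. Since $\|g^q\|_{L^2}\le q!$, Taylor's formula gives

$$\|f(\mathrm i\sigma g)-f(0)\|_{L^2}\le\sqrt D\sum_{q\ge1}(\sigma\sqrt{2D})^q\le3\sigma D .$$

Consequently $\mathbb Ef(\mathrm i\sigma g)^2\ge-\mathbb E(\mathrm{Im}f(\mathrm i\sigma g))^2\ge-9\sigma^2D^2$. Hence $\mathfrak m(f^2)\ge\theta-9\theta^2/16>0$. □

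### C.2 Cumulants of a random orthogonal frame

Let $u_1,\dots,u_k$ be the rows of a Haar-distributed $U\in O(k)$. A *block* is a random tensor $\sum_l\varphi_lu_l^{\otimes q}$, with $q\ge2$ even and fixed weights $|\varphi_l|\le1$. Joint cumulants of tensors are taken entrywise. They form a tensor with one slot for each slot of each argument.

**Lemma 7.** *If the blocks $p_0,\dots,p_b$ have $r\le k/2-1$ slots in total, then*

$$\|\kappa(p_0,\dots,p_b)\|\le(6r)^r\,k^{1-r/4}.$$

*Proof.* We allow the first argument $p$ to be a tensor product of $\nu\ge0$ blocks, with its slots in any order. Let $\mu(r,b)$ be the supremum of

$$k^{r/4-\nu}\,\|\kappa(p,p_1,\dots,p_b)\|$$

over all choices with $r$ slots in total. It is finite. If $\nu=0$, then $p=1$, and the cumulant is $1$ for $b=0$ and zero otherwise. So assume $\nu\ge1$, and fix a slot $s$ of $p$.

Let $\Omega$ range over the matrices $e_ae_{a'}^T-e_{a'}e_a^T$ with $a<a'$. Write $\Omega^{(t)}$ for the action of $\Omega$ on slot $t$. Let $\partial$ be the derivative along the rotation $u_l\mapsto e^{\epsilon\Omega}u_l$, so that $\partial p=\sum_{t\in p}\Omega^{(t)}p$.

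For scalar polynomials $f,f_1,\dots,f_b$ in $U$, invariance of Haar measure gives $\mathbb E\,\partial(fe^{\sum_c\epsilon_cf_c})=0$. Divide by $\mathbb Ee^{\sum_c\epsilon_cf_c}$ and differentiate once in each $\epsilon_c$ at zero. This yields

$$\kappa(\partial f,f_1,\dots,f_b)+\sum_c\kappa\big(f\,\partial f_c,(f_{c'})_{c'\ne c}\big)=0 .$$

Apply this entrywise with $f=\Omega^{(s)}p$ and $f_c=p_c$, and sum over $\Omega$. We have

$$\sum_\Omega\Omega^2=-(k-1)I,\qquad\sum_\Omega\Omega^{(s)}\Omega^{(t)}=\mathrm{Tr}_{st}-\mathrm{Sw}_{st}\quad(t\ne s).$$

Here $\mathrm{Sw}_{st}$ swaps the two slots, and $\mathrm{Tr}_{st}$ contracts them and inserts the identity matrix in their place. Therefore

$$(k-1)\,\kappa(p,p_1,\dots,p_b)=\sum_{t\in p,\,t\ne s}\kappa\big((\mathrm{Tr}_{st}-\mathrm{Sw}_{st})p,\;p_1,\dots,p_b\big)+\sum_c\sum_{t\in p_c}\kappa\big((\mathrm{Tr}_{st}-\mathrm{Sw}_{st})(p\otimes p_c),\;(p_{c'})_{c'\ne c}\big).$$

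We bound each term in units of $k^{\nu-r/4}$. The inserted identity matrix has norm $\sqrt k$, and the $u_l$ are orthonormal.

- A swap inside $p$ keeps $\nu$ blocks. It contributes at most $\mu(r,b)$.
- A contraction inside $p$ removes two slots. It shortens one block, or merges two blocks, or replaces a two-slot block by a scalar of size at most $k$. In each case it contributes at most $k\,\mu(r-2,b)$.
- A swap with a slot of $p_c$ gives $\nu+1$ blocks. It contributes at most $k\,\mu(r,b-1)$.
- A contraction with a slot of $p_c$ merges two blocks, leaving $\nu$. It contributes at most $k\,\mu(r-2,b-1)$.

There are at most $r$ terms of each kind, and $k-1-r\ge k/2$. Moving the first kind to the left side gives, for $r\ge2$,

$$\mu(r,b)\le6r\max\{\mu(r-2,b),\ \mu(r,b-1),\ \mu(r-2,b-1)\},$$

where impossible cases are omitted. Since $\mu(0,0)=1$, induction gives $\mu(r,b)\le(6r)^{r/2+b}\le(6r)^r$. Take $\nu=1$. □

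### C.3 Proof of Theorem 2

*Choice of $J$.* Let $k(\delta)$ be the number of $l\in\mathcal U$ with $\|z_l-z_j\|\le\delta$. Group the terms of (1) by the $O(\log n)$ radii $\delta=2^t\eta_0$, $t\ge0$. This gives $\Gamma_j\le4\sum_\delta k(\delta)/(n\delta^2)$. So for some $\delta\ge\eta_0$, the set $J$ of these TFs has size

$$k\ge\rho\,n\delta^2\ge\rho\sqrt n,\qquad\rho=\frac{c\,\Gamma_j}{\log n}.\tag{12}$$

For $C_0$ large, we have $\rho\ge1$ and $k\ge2D+10$.

*Reduction to Gaussian noise.* The prior and the columns of $E$ outside $J$ are independent of $(S_J,U)$. After conditioning on them, $\hat T$ is a polynomial of degree at most $D$ in $S_JU$. Its mean squared error depends on the entries of $S_J$ only through their moments up to order $2D$.

By Lemma 6 and rotation invariance of Gaussian noise, we may therefore replace $S_JU$ by $S'U+\sigma Z$. Here $S'$ has independent entries, and $Z$ is standard Gaussian and independent of $(S',U)$. Let $\zeta_i=\sum_{l\in J}S'_{il}u_l$ be the rows of $S'U$. Summing (11) over the entries of $T$, we see that the improvement over $\mathbb ET$ is at most

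$$\sum_{d=1}^D\sigma^{-2d}\sum_{i_1,\dots,i_d}\|\kappa(T,\zeta_{i_1},\dots,\zeta_{i_d})\|^2.\tag{13}$$

*Conditioning on $U$.* Given $U$, the tensor $T$ is constant and the rows $\zeta_i$ are independent. The law of total cumulance [18] gives

$$\kappa(T,\zeta_{i_1},\dots,\zeta_{i_d})=\sum_\pi\kappa\big(T,(K_B)_{B\in\pi}\big).$$

The sum runs over partitions $\pi$ of $\{1,\dots,d\}$ such that the gene index is constant on each class. For a class $B$ of size $q$ with gene index $i$,

$$K_B=\sum_{l\in J}c_q(i,l)\,u_l^{\otimes q},$$

where $c_q(i,l)$ is the $q$th cumulant of $S'_{il}$. There are three cases.

- For odd $q$, the cumulant vanishes.
- For even $q\ge4$, it equals the cumulant of $S_{il}$. The logarithm of the moment generating function of $S_{il}$ is bounded on a complex disc of radius $c$, so $|c_q(i,l)|\le(Cq)^q$.
- For $q=2$, it equals $x_i^Tz_l-\sigma^2$. The tensor $\sum_lu_l^{\otimes2}=I$ is deterministic, so subtracting a multiple of it does not change the joint cumulant. We may thus use the weights $x_i^T(z_l-z_j)$, which are at most $\delta$ in absolute value.

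*Summation.* Only even $d$ contribute. Suppose that $\pi$ has $b_2$ classes of size two. Lemma 7 with $r=d+4$ gives

$$\|\kappa(T,(K_B)_{B\in\pi})\|^2\le(CD)^{Cd}\,k^{-d/2}\,\delta^{2b_2}.$$

Summing over gene indices contributes a factor $n$ for each class. By (12), a class of size two then contributes $n\delta^2/k\le\rho^{-1}$. A class of size $q\ge4$ contributes $nk^{-q/2}\le\rho^{-q/2}$. The total for $\pi$ is therefore at most $(CD)^{Cd}\rho^{-d/2}$.

There are at most $d^d$ partitions, and $\sigma^{-1}\le CD$. By the Cauchy–Schwarz inequality, (13) is at most

$$\sum_{d\ge2,\ d\text{ even}}\Big(\frac{(CD)^{C}}\rho\Big)^{d/2}\le\frac{2(CD)^C}\rho,$$

provided that $\rho\ge2(CD)^C$. For $C_0$ large, the hypothesis on $\Gamma_j$ guarantees this, and (2) follows. □

## D Proof of Corollary 1

**Part 1.** If $\|z_l-z_j\|\le\delta$, then $y_l$ lies within distance $\delta$ of the line $\mathbb Rz_j$. Given $y_j$, this has probability at most $C\delta^{h-1}$ for $l\ne j$. Summing over the dyadic radii $\delta\ge\eta_0$ gives

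$$\mathbb E[\Gamma_j\mid y_j]\le n^{-1/2}+C|\mathcal U|\,n^{-\gamma}\log n\le C\log^{-9}n .$$

Given $y_j$, the terms of (1) are independent and lie in $[0,n^{-1/2}]$. Chernoff's inequality shows that w.o.p. $\Gamma_j\le\log^{-8}n$ for all $j\in\mathcal U$.

If $m\ge\sqrt n\log^4n$, then w.o.p.

$$\frac1m\sum_jy_jy_j^T\succeq\Big(\frac{(1-2\theta)^2}{12}-o(1)\Big)I\succeq\theta I,$$

because $\theta\le1/20$. Theorem 1 now applies.

**Part 2.** The points $z_l$ lie in a bounded subset of a hyperplane of dimension $h-1$. Partition this subset into at most $Cn^{(h-1)/4}$ cells of diameter $\eta_0$. At least half of the unprofiled TFs lie in cells with at least $c|\mathcal U|n^{-(h-1)/4}$ members. Each member of the cell of $j$ contributes at least $1/(2\sqrt n)$ to $\Gamma_j$. For these TFs,

$$\Gamma_j\ge c|\mathcal U|\,n^{-(h+1)/4}\ge cn^\epsilon .$$

Apply Theorem 2 with $\epsilon'=\epsilon/(2C_0)$. □
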